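# Two Nearest Neighbours and a Minimum Spanning Tree: Consistent Scaffold-Constrained Clustering for Continuous Positive Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scaffold-constrained $K$-means minimizes the sum of squared errors (SSE) over partitions whose blocks are connected in a graph built from the data. For the union $H_q$ of the Euclidean minimum spanning tree and the $q$-nearest-neighbour graph, the existing guarantee takes $q$ of order $\log n$. We show that the threshold for consistency is $q=2$. Fix $K\ge2$ and the dimension $d\ge2$. Suppose that the sampling density has finite second moment and is continuous and positive on a convex open set of full probability. Then the minimum SSE on $H_2$ exceeds the unrestricted minimum by $o(n)$ almost surely. This covers untruncated Gaussian mixtures, and remains true if second-neighbour edges are retained independently with any fixed positive probability. For a continuous positive density on a closed ball, the excess has exact order $n^{1-2/d}$ for every fixed $q\ge2$, so it is bounded in the plane. For $q\le1$, it has order $n$ for a truncated two-component Gaussian mixture with $K=2$, in every dimension $d\ge 2$. The positive results follow from a percolation comparison, which shows that $H_2$ connects nearby observations by nearby paths. They concern approximation of the optimum, and do not give exact coverage or polynomial-time optimization.

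*Keywords:* Connected partitions; Continuum percolation; Minimum spanning trees; Nearest-neighbour graphs

## 1 Introduction

Many clustering procedures require each group to be connected in a sparse graph. The classical choice is the minimum spanning tree (MST), whose connected partitions are obtained by deleting edges (Zahn, 1971). Minimizing a within-group loss over such deletions is also a standard approach to regionalization (Assunção et al., 2006). The restriction makes the search smaller, but it may change what is estimated, even in arbitrarily large samples.

Raykov and Little (2026) call the graph a *scaffold* and develop an exact dynamic program for SSE under this constraint. Their scaffold $H_q$ adds the union $q$-nearest-neighbour graph to the Euclidean MST. For a density bounded above and away from zero on a ball, they prove that a rank $q=O(\log n)$ retains an unrestricted optimum with probability tending to one. Their computations use much sparser graphs. Every completed exact fit to a full benchmark data set has $q=0$ or $q=2$, and $H_2$ retains the optimum in 117 of 120 small planar samples. Their probabilistic theorem does not apply to these ranks, and they point out that its proof makes no use of the MST.

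Neither part of $H_2$ is promising by itself. A nearest-neighbour graph of fixed rank has many small components, and connectivity requires logarithmic rank (Balister et al., 2005). In the plane, simulations indicate that the two-neighbour graph of a Poisson process has no infinite component at all (Häggström and Meester, 1996). The MST is connected, but its route between adjacent observations can cross much of the sample.

We show that their union is nevertheless locally connected. Where the density is continuous and positive, observations a few spacings apart are joined in $H_2$ by a path that typically stays within a bounded number of spacings. This holds in every fixed dimension $d\ge2$, and any fixed positive fraction of the second-neighbour edges is enough. Consistency of the constrained SSE minimum follows when the support is convex and the second moment is finite. On a ball, we determine the order of the loss caused by the constraint. We also give a condition under which the MST alone loses a constant amount per observation. Thus two is the smallest rank that works throughout this class of distributions.

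The closest probabilistic results concern independent sprinkling. Lyons, Peres and Schramm (2006) show that a free minimal spanning forest becomes connected when sparse independent edges are added. Benjamini and Tassion (2017) obtain local connectivity after sprinkling any everywhere-percolating subgraph of $\mathbb Z^d$. Second-neighbour edges are determined by the same points as the tree, so these results do not apply. We use instead the enhancement method of Aizenman and Grimmett (1991), developed in the continuum by Franceschetti, Penrose and Rosoman (2011). We combine it with exploration through successive shells, as in work on invasion and supercritical percolation (Chayes, Chayes and Newman, 1985; Grimmett, 1999, Chapter 7). The negative result builds on the relation between single linkage and density level sets (Hartigan, 1981; Penrose, 1995).

Section 2 defines the scaffolds. Section 3 establishes local connectivity, and Section 4 gives its consequences for clustering. Proofs are in the appendices.

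## 2 Sparse scaffolds and the restriction gap

Fix $d\ge2$ and $K\ge2$. Let $x_1,x_2,\ldots$ be independent draws from a distribution $P$ with density $f$ on $\mathbb R^d$, and put $X=\{x_1,\ldots,x_n\}$. All pairwise distances are almost surely distinct. We write $B(z,r)$ for a closed ball and $G_r$ for the graph joining points at distance at most $r$.

A partition is *$H$-realizable* if each block induces a connected subgraph of $H$. Let $\mathrm{OPT}(H,K)$ be the least SSE among $H$-realizable partitions with $K$ nonempty blocks, and let $\mathrm{OPT}_{\rm unc}(K)$ be the unrestricted minimum. The *restriction gap* is
$$
\Delta_n(H)=\mathrm{OPT}(H,K)-\mathrm{OPT}_{\rm unc}(K).
$$
We call a sequence of scaffolds *consistent* if $\Delta_n(H)/n\to0$ almost surely. For centres $c=(c_1,\ldots,c_K)$, define
$$
\mathcal Q_P(c)=\int\min_k\|x-c_k\|^2\,dP(x),\qquad
\mathcal Q_n(c)=\frac1n\sum_i\min_k\|x_i-c_k\|^2,
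$$
and $\mathcal Q_P^\star=\inf_c\mathcal Q_P(c)$. Then $\mathrm{OPT}_{\rm unc}(K)=n\min_c\mathcal Q_n(c)$.

Let $T$ be the Euclidean MST. The scaffold $H_q$ consists of $T$ and the edges from every observation to its $q$ nearest neighbours. First-neighbour edges belong to $T$, so $H_0=H_1=T$, and $H_2$ has fewer than $2n$ edges. We interpolate between these two graphs.

**Definition 1 (Thinned two-neighbour scaffold).** For $s\in(0,1]$, mark each observation independently with probability $s$. The scaffold $T_s$ consists of $T$ and the edge from each marked observation to its second-nearest neighbour. Thus $T\subseteq T_s\subseteq T_1=H_2$.

The rate results use the following condition, which holds for a nondegenerate Gaussian mixture conditioned on a ball.

**Assumption 1 (Continuous density on a ball).** The support of $P$ is $\Omega=B(0,R)$, and the restriction of $f$ to $\Omega$ is continuous and strictly positive.

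Constants $c,C>0$ may change between occurrences. They may depend on $d,K,f$ and on the fixed parameters of a statement, but not on $n$.

## 3 Local connectivity of the two-neighbour scaffold

### 3.1 Connections at the sampling scale

To realize a prescribed cell as a block, we need paths that stay inside it. The next theorem supplies them at the scale $n^{-1/d}$ of the spacing between observations.

**Theorem 1 (Local connectivity).** Fix $s\in(0,1]$ and $\beta>0$. Let $F$ be a compact set on a neighbourhood of which $f$ is continuous and positive, or let $F=\Omega$ under Assumption 1. For every $z\in F$ and $1\le L\le n^{1/(4d)}$, with probability at least $1-CL^{-\beta}$, all observations in $B(z,Ln^{-1/d})$ belong to one component of
$$
T_s\big[X\cap B(z,24Ln^{-1/d})\big].
$$

Aldous and Shun (2010) compare connected spatial networks by the ratio of route length to Euclidean distance. Local connectivity bounds this ratio for all sufficiently distant pairs at once.

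**Corollary 1 (Linear route lengths).** Under Assumption 1, fix $s\in(0,1]$. Almost surely, for all large $n$, any two observations $x,y$ are joined in $T_s$ by a path of Euclidean length at most $C\|x-y\|+n^{-1/(2d)}$.

### 3.2 Second neighbours as a percolation enhancement

Every component of $G_r$ induces a subtree of $T$. If $r$ is below the local percolation threshold, these components are small, so each edge of $G_r$ can be replaced by a nearby tree path. Above the threshold, $G_r$ has long connections, but the replacement is no longer local. Second-neighbour edges allow us to have long connections while $r$ is still below the threshold.

Rescale so that $r=1$, and let $\lambda_c\in(0,\infty)$ be the critical Poisson intensity for $G_1$. Let $Y$ be a finite marked subset of a bounded open set $U$. The graph $\Gamma_U(Y)$ consists of $G_1(Y)$ and additional edges called *links*. If $z\in Y$ is marked, $B(z,2)\subset U$, and $B(z,2)$ contains at most two other points of $Y$, then $z$ is linked to each of them. We call $z$ the centre of these links. When $Y$ is the part of the sample lying in $U$, every link is an edge of $T_s$.

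Write $\mathbb P_g$ for the law of a Poisson process of intensity $g$, marked with probability $s$. For sets $I,I'$, the notation $I\leftrightarrow I'$ means that a path joins a vertex in $I$ to a vertex in $I'$.

**Proposition 1 (Links compensate for a deficit in intensity).** For each $s\in(0,1]$ there is $\varepsilon=\varepsilon(d,s)\in(0,\lambda_c/4]$ with the following property. Let $U$ be bounded and open, let $I,I'\subset U$ be Borel sets, and let $g:U\to[\lambda_c-2\varepsilon,\lambda_c-\varepsilon]$ be measurable. Put
$$
W=\{y\in U:\operatorname{dist}(y,I\cup I'\cup U^c)>3\},
$$
and let $g^+$ equal $\lambda_c+\varepsilon$ on $W$ and $g$ elsewhere. Then
$$
\mathbb P_g\{I\leftrightarrow I'\text{ in }\Gamma_U\}\ \ge\
\mathbb P_{g^+}\{I\leftrightarrow I'\text{ in }G_1\}.
\tag{1}
$$

The proof explains the role of the number two. Suppose that inserting a point $y$ completes a path from $I$ to $I'$. Keep $y$ and the first and last vertices of that path in $B(y,2)$, and delete all other points of the ball. The two retained vertices are now the two nearest neighbours of $y$, so links restore the connection.

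Appendix B turns this observation into (1). It then runs Prim's algorithm from two nearby observations. Each time the two runs enter an unexplored shell, (1) gives a fresh opportunity to join them.

## 4 Approximation of an unrestricted SSE optimum

### 4.1 Realizable regions and consistency

The first consequence does not depend on the loss. Any prescribed collection of disjoint connected regions of positive continuous density can be approximated by the blocks of a realizable partition.

**Theorem 2 (Consistency with two neighbours).** Fix $s\in(0,1]$.

1. Let $O_1,\ldots,O_K$ be disjoint nonempty connected open sets on which $f$ is continuous and positive, and let $F_k\subset O_k$ be compact. Almost surely, for all large $n$, there is a $T_s$-realizable partition $\{A_1,\ldots,A_K\}$ with $X\cap F_k\subseteq A_k$ for every $k$.
2. Suppose that $P$ has finite second moment and that $f$ is continuous and positive on a convex open set of probability one. Then $T_s$ is consistent, and so is $H_q$ for every $q\ge2$.

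Part 2 includes every finite Gaussian mixture with positive-definite covariances. It requires neither truncation nor uniqueness of the population optimum.

### 4.2 The order of the restriction gap

Under Assumption 1, the effect of the scaffold can be determined up to constants.

**Theorem 3 (Sharp order of the gap).** Under Assumption 1, fix $q\ge2$ and $s\in(0,1]$. Almost surely, for all large $n$,
$$
c\,n^{1-2/d}\ \le\ \Delta_n(H_q)\ \le\ \Delta_n(H_2)\ \le\ \Delta_n(T_s)\ \le\ C\,n^{1-2/d}.
\tag{2}
$$
Moreover, in every optimal partition on $H_q$ or $T_s$, the number of observations whose own block mean is not a nearest block mean lies between $c\,n^{1-1/d}$ and $C\,n^{1-1/d}$.

The exponent comes from the cell boundaries. About $n^{1-1/d}$ observations lie within one spacing of a boundary, and reassigning one of them costs about $n^{-1/d}$. The upper bound shows that repairs of this size suffice. The lower bound shows that they cannot be avoided by moving the centres. Any fixed rank above two therefore improves at most the constant.

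**Corollary 2 (Population risk).** Under Assumption 1, let $\widehat c$ be the means of an optimal partition on $H_2$, or on $T_s$ for fixed $s$. Then
$$
\mathcal Q_P(\widehat c)-\mathcal Q_P^\star=O_{\mathbb P}\big(n^{-1/2}+n^{-2/d}\big).
$$

Indeed, the excess risk is at most $2\sup_{c\in\Omega^K}|\mathcal Q_n(c)-\mathcal Q_P(c)|+\Delta_n/n$ (Raykov and Little, 2026). The supremum is $O_{\mathbb P}(n^{-1/2})$ for bounded data (Biau, Devroye and Lugosi, 2008). For $d\le4$, the constrained estimator thus retains the usual $n^{-1/2}$ risk bound.

### 4.3 Inconsistency of the spanning tree

A tree cannot connect two blocks to each other inside each of two separate high-density regions. This gives an obstruction at the population level.

**Theorem 4 (One neighbour does not suffice).** Under Assumption 1, suppose that every population-optimal $c$ admits two open Voronoi cells $V_k,V_l$, a level $t>0$, and connected open sets $D_1,D_2\subset\{f>t\}$ such that

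1. $D_1$ and $D_2$ lie in different components of $\{f\ge t\}$;
2. each of $D_1,D_2$ meets both $V_k$ and $V_l$.

Then $\liminf_n\Delta_n(T)/n>0$ almost surely. In every dimension $d\ge2$, these conditions hold with $K=2$ for some two-component Gaussian mixture conditioned on a ball.

The example consists of two parallel elongated components, both cut by the optimal bisector. Together, Theorems 2 and 4 show that $H_q$ is consistent for all $K$ and all distributions satisfying Assumption 1 exactly when $q\ge2$.

### 4.4 Computational support

Thinning also reduces the partition family. Suppose that a scaffold consists of $T$ and $m$ further edges. If a realizable $K$-partition cuts $j$ tree edges, then the further edges must merge $j+1$ pieces into $K$ blocks. Hence $j<K+m$, and the number of realizable partitions is at most
$$
\sum_{j<K+m}\binom{n-1}{j}K^{j+1}.
$$
For $T_s$, we have $m\le2sn$ for all large $n$, almost surely. Given $\eta>0$, a sufficiently small $s$ therefore leaves at most $(1+\eta)n$ edges and $(1+\eta)^n$ realizable partitions, compared with about $K^n/K!$ unrestricted partitions. Theorems 2 and 3 still apply, with constants depending on $s$.

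## 5 Discussion

For continuous positive densities on convex supports, a scaffold needs very few edges to preserve the limiting SSE. The MST supplies the connections of every subcritical distance graph, each at its own local scale. Second-neighbour edges carry these connections across the percolation threshold. The procedure has no radius to select, since the radius appears only in the proof.

Consistency differs from exact coverage. Under Assumption 1, (2) shows that $H_2$ eventually excludes every unrestricted optimum, although its relative loss is only of order $n^{-2/d}$. The frequent exact coverage seen in small samples therefore does not persist. Our constants are not numerical and may be large when $d$ is large or $s$ is small, so the results do not predict performance at a particular sample size.

Two questions remain open. We use continuity to place the local intensity in a narrow interval below $\lambda_c$, and do not know whether upper and lower density bounds alone suffice. We also do not establish a limit for $n^{2/d-1}\Delta_n(H_q)$, or a limiting distribution for the constrained centres.

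## Appendix A. Spanning-tree and percolation background

For a finite set with distinct pairwise distances, we use three standard properties of its MST.

**(T1)** The shortest edge leaving any nonempty proper subset belongs to the MST. Hence Prim's algorithm, which starts at a vertex and repeatedly adds the shortest edge leaving the current set, grows a subtree of the MST.

**(T2)** Every component of $G_r$ induces a connected subgraph of the MST.

**(T3)** An edge is absent from the MST if its endpoints are joined by a path of strictly shorter edges. In particular, the open ball having an MST edge as a diameter contains no point of the set.

In a connected graph, any $K$ disjoint nonempty connected sets, called *cores*, extend to a realizable partition. To see this, take a shortest-path forest rooted at their union and give each vertex the label of its root. Every vertex is then assigned to a core at least path length from it.

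The following estimates concern $G_1$ on a homogeneous Poisson process of intensity $\lambda$ in dimension $d\ge2$. See Penrose (2003, Chapter 10), and Penrose and Pisztora (1996) for the second.

**(P1)** If $\lambda<\lambda_c$, a given unit cube meets a path of diameter at least $m$ with probability at most $Ce^{-cm}$.

**(P2)** If $\lambda>\lambda_c$, then with probability at least $1-Ce^{-cm}$ the graph induced on a cube of side $m$ has exactly one component of diameter greater than $m/4$. This component comes within distance one of every face and has at least $cm^d$ vertices.

We also use the Mecke formula, the derivative formula for Poisson probabilities, and the Harris inequality (Last and Penrose, 2017, Chapters 4, 19 and 20). The strong Markov property states that, conditionally on the points in a stopping set, the process outside that set is Poisson with its original intensity (see Last, Peccati and Yogeshwaran, 2023).

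The sample $X$ is a Poisson process of intensity $nf$ conditioned to have $n$ points. This conditioning multiplies any probability by at most $C\sqrt n$. For an event determined by a region of probability $\mu\le1/2$, the factor is bounded by
$$
\frac{\max_j\mathbb P\{\mathrm{Poi}(n(1-\mu))=j\}}{\mathbb P\{\mathrm{Poi}(n)=n\}}\le C.
\tag{3}
$$
We therefore calculate in the Poisson model. Events that fail there with probability $O(n^{-3})$ hold for the sample, almost surely, for all large $n$.

## Appendix B. Proofs of local connectivity

### B.1 Proof of Proposition 1

Give each cube $J$ of the unit grid an independent switch. Retain a link only if the switch of the cube containing its centre is on. Let $E$ be the event that $I\leftrightarrow I'$ in the resulting graph. Turning a switch on only adds edges. Deleting points never removes an edge between surviving points.

For $t\in[0,1]$, use intensity $g_t=(1-t)g^++tg$ and turn switches on with probability $(1+2t)/4$. Let $\theta(t)$ be the probability of $E$. The right side of (1) is at most $\theta(0)$, and the left side is at least $\theta(1)$. It suffices to prove $\theta'\ge0$.

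A switch is *pivotal* if changing it changes whether $E$ occurs. Say that an inserted point $y$, with an independent mark, *creates* $E$ if $E$ holds for $Y\cup\{y\}$ but not for $Y$. Since $0\le g^+-g\le3\varepsilon\mathbf 1_W$, the derivative formulas for the switches and the Poisson process give
$$
\theta'(t)\ge\frac12\sum_J\mathbb P\{J\text{ is pivotal}\}
-3\varepsilon\int_W\mathbb P\{y\text{ creates }E\}\,dy.
\tag{4}
$$
Insertions that destroy $E$ contribute nonnegatively and have been omitted.

Fix a cube $J$, and let $\mathcal N_J$ be the set of cubes within distance four of it. Let $F_J$ be the event that $E$ holds when all switches in $\mathcal N_J$ are on and fails when all are off. This event does not depend on those switches. When it occurs, some setting of them makes one of them pivotal. Every setting has probability at least $4^{-|\mathcal N_J|}$, so
$$
\mathbb P(F_J)\le C_d\sum_{J'\in\mathcal N_J}\mathbb P\{J'\text{ is pivotal}\}.
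\tag{5}
$$

Suppose that $y\in J\cap W$ creates $E$. Take a simple path from $I$ to $I'$ in the graph on $Y\cup\{y\}$. It passes through $y$, since otherwise it would survive the deletion of $y$. Its endpoints lie outside $B(y,2)$. Let $u,v$ be its first and last vertices in this ball. All edges have length at most two, so $u,y,v$ are distinct. Define
$$
Y'=(Y\setminus B(y,2))\cup\{u,v,y\},
$$
where $y$ is now marked. We claim that $F_J$ holds for $Y'$.

First turn on all switches in $\mathcal N_J$. The portions of the path from $I$ to $u$ and from $v$ to $I'$ survive. The ball $B(y,2)$ contains exactly two points other than $y$, so $y$ is linked to both $u$ and $v$. Thus $E$ holds.

Next turn these switches off. Every remaining link has its centre at distance greater than four from $y$, and was already present for $Y$. The new graph with $y$ removed is therefore a subgraph of the original graph on $Y$, in which $E$ fails. A path from $I$ to $I'$ must consequently pass through $y$, using the two $G_1$-edges $uy$ and $yv$. But if $u,v\in B(y,1)$, all their $G_1$-neighbours lie in $B(y,2)$, and no remaining link meets them. Then $\{u,y,v\}$ is a component disjoint from $I\cup I'$. Hence $E$ fails, which proves the claim.

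By the Mecke formula, with the marks of $u,v$ averaged,
$$
\mathbb P\{y\text{ creates }E\}
\le\iint_{B(y,2)^2}\mathbb P\big\{(Y\setminus B(y,2))\cup\{u,v,y\}\in F_J\big\}\,g_t(u)g_t(v)\,du\,dv .
$$
Since $\lambda_c/2\le g_t\le2\lambda_c$, the event $Y\cap B(y,2)=\emptyset$ has probability at least $c_d$. It is independent of the event in the integrand. Insert it, integrate over $y$, and apply the Mecke formula again. This gives
$$
\int_{J\cap W}\mathbb P\{y\text{ creates }E\}\,dy\le\frac{C_d}{s}\,\mathbb E[\mathbf 1_{F_J}N_J],
$$
where $N_J$ counts the marked points $y\in Y\cap J$ having exactly two other points in $B(y,2)$. A set of diameter at most two contains at most three such points, so $N_J\le C_d$.

Summing over $J$ and using (5), the integral in (4) is at most $(C_d/s)\sum_J\mathbb P\{J\text{ is pivotal}\}$. Taking $\varepsilon$ to be a sufficiently small multiple of $s$ gives $\theta'\ge0$. $\square$

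From now on, $\varepsilon$ has this value.

### B.2 Connections along a corridor

**Lemma 1.** Fix $\kappa\in(0,1)$. Let $\gamma:[0,\Lambda]\to\mathbb R^d$ be a unit-speed curve from $p$ to $p'$, with $\Lambda\le M^3$. Put $w(a)=\min\{a,\Lambda-a,M\}$, and suppose that a bounded open set $U$ contains every ball $B(\gamma(a),1/10+\kappa w(a))$. If $g$ takes values in $[\lambda_c-2\varepsilon,\lambda_c-\varepsilon]$ on $U$ and $M$ is large, then
$$
\mathbb P_g\{B(p,1/10)\leftrightarrow B(p',1/10)\text{ in }\Gamma_U\}\ge c(d,s,\kappa)>0 .
$$

*Proof.* By Proposition 1, it suffices to bound the corresponding probability for $G_1$ under $g^+$. We may also raise the intensity to $\lambda_c+\varepsilon$ on the part of $U$ within distance three of the terminal balls. This changes the law on a set of bounded volume, with a likelihood ratio of bounded second moment. By Cauchy–Schwarz, a positive lower bound after the change gives one before it. The intensity is now $\lambda_c+\varepsilon$ at all points farther than three from $U^c$.

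Fix a large constant $a_0$. For $a\in[a_0,\Lambda-a_0]$, consider the cube of side $m(a)=\kappa w(a)/d$ centred at $\gamma(a)$. It lies in the region just described. Choose a sequence of such cubes along this interval, advancing $a$ by $m(a)/10$ at each step. The concentric half-size copy of each cube is contained in the next cube.

If (P2) holds in all these cubes and their half-size copies, their large components are joined. The side lengths grow geometrically from both ends, and at most $CM^2$ cubes have side of order $M$. The sum of the failure probabilities is thus at most $1/2$ when $a_0$ and $M$ are large.

It remains to attach the terminal balls. Require a point in every cell of a sufficiently fine fixed grid in the first and last cubes, and in the tubes of radius $1/10$ around the two remaining ends of $\gamma$. This increasing event involves boundedly many cells, and the Harris inequality completes the proof. If $\Lambda\le2a_0$, filling the whole tube suffices. $\square$

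### B.3 Joining two runs of Prim's algorithm

**Lemma 2.** Let $o\in\mathbb R^d$ and $L\ge1$. Let $\Omega'$ be either $\mathbb R^d$ or a ball of radius at least $L^3$ with $o$ on its boundary. Let $Y$ be a marked Poisson process on $\Omega'\cap B(o,4L)$ with intensity in $[\lambda_c-2\varepsilon,\lambda_c-\varepsilon]$. For every $\beta>0$, the following holds with probability at least $1-CL^{-\beta}$. For every finite extension of $Y$ by points outside $B(o,4L)$, with distinct pairwise distances, all points of $Y\cap B(o,L)$ are joined by $T_s$-paths inside $B(o,4L)$.

*Proof.* We may assume that $L$ is large. Put $h=(\log L)^{3/4}$ and $M=\sqrt L$.

*Step 1: a sufficient local event.* Let $E_0$ be the event that

- every open ball of radius $h/2$ centred in $\Omega'\cap B(o,3L)$ contains a point of $Y$;
- no $G_1(Y)$-path of diameter at least $L/2$ meets $B(o,2L)$.

A covering argument and (P1) give
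$$
\mathbb P(E_0^c)\le CL^d\big(e^{-ch^d}+e^{-cL}\big)\le CL^{-\beta},
$$
because $h^d\ge(\log L)^{3/2}$.

From a point of $Y\cap B(o,L)$, run Prim's algorithm on $Y$ until it first adds a vertex outside $B(o,2L)$. On $E_0$, such a vertex exists. By (T3) and convexity of $\Omega'$, every edge used has length at most $h$. The run is therefore unchanged by any extension outside $B(o,4L)$, and its edges belong to the MST of the extension.

Write $\Gamma$ for the graph of Section 3.2 formed from $Y$ in the interior of $B(o,4L)$. Call two starting points *joined* if their runs share a vertex or are connected by a $\Gamma$-path inside $B(o,2L)$. On $E_0$, joined points are connected in $T_s$ inside $B(o,4L)$. Indeed, links are edges of $T_s$. Each $G_1$-edge of the path lies in a component contained in $B(o,3L)$, and (T2) replaces it by a tree path in that component.

By the Mecke formula, it is enough to insert two fixed points $x,y\in\Omega'\cap B(o,L)$, with arbitrary marks, and prove
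$$
\mathbb P\{E_0\text{ holds and }x,y\text{ are not joined}\}\le e^{-cL^{1/4}}.
\tag{6}
$$

*Step 2: the explored region.* Let $\rho_k=L+kM$ for $1\le k\le\lfloor M\rfloor$. Stop each run when it first adds a vertex outside $B(o,\rho_k)$, and call these vertices $v_x,v_y$. A step with current set $A$ and new edge length $r$ reveals the closed $r$-neighbourhood of $A$. The interior of this neighbourhood contains no point of the process outside $A$.

Let $S_k$ be the union of $B(o,\rho_k)$ and all neighbourhoods revealed by the two stopped runs. If a run never leaves the ball, reveal the whole process. The $S_k$ are increasing stopping sets. Let $\mathcal F_k$ be the information in $S_k$.

Let $E_k\in\mathcal F_k$ be the event that both runs leave $B(o,\rho_k)$, are vertex-disjoint up to then, and use only edges of length at most $h$. On $E_k$, the set $S_k$ is the union of $B(o,\rho_k)$ and balls $B(u,r)$ satisfying
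$$
\|u-o\|\le\rho_k,\qquad r\le h,\qquad \|v_x-u\|\ge r,\qquad\|v_y-u\|\ge r.
\tag{7}
$$
The last two inequalities hold for the balls of both runs. If a ball revealed by one run contained the other run's final vertex in its interior, the runs would share that vertex.

*Step 3: leaving the explored region.* Work conditionally on $\mathcal F_k$, on $E_k$, with $k<\lfloor M\rfloor$. For $v\in\{v_x,v_y\}$, put $e=(v-o)/\|v-o\|$. Each ball in (7) has $(v-u)\cdot e\ge0$, so
$$
\|v+te-u\|^2\ge r^2+t^2\qquad(t\ge0).
$$
Since $\sqrt{r^2+1/16}-r>1/(40h)$, the balls
$$
b_j(v)=B\big(v+je/4,\ 1/(40h)\big),\qquad j\ge1,
$$
are disjoint from $S_k$. Keep those contained in $B(o,\rho_k+2h)$. There are between one and $8h$ of them for each $v$.

At least a third of each retained ball lies in $\Omega'$. To check this when $\Omega'=B(o',R')$, write
$$
\|o+te-o'\|^2-R'^2=t(t-t_1),\qquad t_1=2e\cdot(o'-o).
$$
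As $v\in\Omega'$, we have $t_1\ge\|v-o\|$. The retained centres therefore lie within distance $CLh/R'=o(1/h)$ of $\Omega'$.

By the strong Markov property and the Harris inequality, all retained balls are occupied with conditional probability at least $(ch^{-d})^{16h}$. In that case, a $G_1$-path joins each $v$ to a point in its last ball.

*Step 4: crossing the shell.* The region
$$
U=\operatorname{int}\Omega'\cap\{z:\rho_k+2h<\|z-o\|<\rho_{k+1}\}
$$
is disjoint from $S_k$ and from the retained balls. Let $\nu$ be the inward unit normal to $\Omega'$ at $o$, or put $\nu=e$ if $\Omega'=\mathbb R^d$. In both cases $e\cdot\nu\ge0$.

From the centre of the last ball, move in the direction $(e+\nu)/\|e+\nu\|$. For large $L$, the distance from $o$ increases at rate at least $0.7$. So does the signed distance from $\partial\Omega'$, when there is a boundary. Let $p_v$ be the point reached after distance $3/4$. Then $B(p_v,1/10)\subset U$, and each point of this ball is within distance one of every point of the last retained ball.

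Continue in the same direction to the sphere of radius $\rho_k+M/2$. The point reached is at distance at least $M/4$ from $\partial\Omega'$. The points of this sphere lying in $\Omega'$ with that clearance form a cap, or the whole sphere. Join the two arrival points within it. This produces a curve of length at most $CL\le M^3$ from $p_{v_x}$ to $p_{v_y}$, satisfying Lemma 1 with an absolute constant $\kappa$.

The connection in Lemma 1 is conditionally independent of the occupation event in Step 3. Both therefore occur with conditional probability at least
$$
c\,(ch^{-d})^{16h}\ge L^{-1/4},
$$
since $h\log h=o(\log L)$. Call this a success at stage $k$. A success belongs to $\mathcal F_{k+1}$ and implies that $x,y$ are joined.

On the event in (6), every $E_k$ holds and no stage succeeds. Successive conditioning bounds its probability by $(1-L^{-1/4})^{M-2}$. This proves (6). $\square$

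### B.4 Proof of Theorem 1

Multiply coordinates by $\chi n^{1/d}$, where $\chi^d=f(z)/(\lambda_c-3\varepsilon/2)$. The factor $\chi$ is bounded above and away from zero on $F$. Put $L'=\chi L$. Since $Ln^{-1/d}\to0$ uniformly, continuity places the rescaled intensity in $[\lambda_c-2\varepsilon,\lambda_c-\varepsilon]$ on the part of the support within $24L'$ of $z$, for all large $n$.

If $B(z,4L')$ lies in the support, apply Lemma 2 with $o=z$ and radius $L'$. Otherwise we are under Assumption 1. Choose a boundary point $o$ within $4L'$ of $z$, and apply the lemma with radius $5L'$. Then
$$
B(z,L')\subset B(o,5L'),\qquad B(o,20L')\subset B(z,24L').
$$
The support has radius at least $(5L')^3$ for large $n$, because $L\le n^{1/(4d)}$.

In both cases we obtain a sufficient event for the conclusion, determined by the marked points in $B(z,24L')$. Inequality (3) transfers its probability bound to the sample. Bounded values of $n$ or $L$ are absorbed into $C$. $\square$

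## Appendix C. Proofs for the restriction gap

### C.1 Proof of Theorem 2

Enlarge each $F_k$ to a nonempty compact connected subset of $O_k$. Put $r=n^{-3/(4d)}$, and choose an $r/4$-net of $F_k$ of polynomial size. Apply Theorem 1 at every net point with $L=n^{1/(4d)}$ and $\beta$ large. Almost surely, for large $n$, all its conclusions hold, and each ball of radius $r/4$ about a net point contains an observation.

The net is connected by steps of length at most $r/2$. Hence $X\cap F_k$ is contained in one nonempty component of $T_s[X\cap O_k]$. These $K$ components are disjoint, and extending them as cores proves part 1.

For part 2, choose a population optimum $c^\star$. It exists, and its $K$ cells have positive probability (Graf and Luschgy, 2000, Section 4). Let $O_k$ be the intersection of the $k$th open cell with the given convex open set. Evaluating the partition from part 1 at $c^\star$ gives, almost surely,
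$$
\limsup_n\frac{\mathrm{OPT}(T_s,K)}n
\le\mathcal Q_P^\star+\int_{(\bigcup_kF_k)^c}\max_k\|x-c_k^\star\|^2\,dP(x).
$$
The integral tends to zero as the $F_k$ exhaust the $O_k$.

Finally, $\mathrm{OPT}_{\rm unc}(K)/n\to\mathcal Q_P^\star$ almost surely. This follows because $\sqrt{\mathcal Q_P^\star}$ is 1-Lipschitz in $P$ for the quadratic Wasserstein distance, in which the empirical measures converge (Pollard, 1982). Adding edges cannot increase the gap, so the conclusion extends to $H_q$. $\square$

### C.2 Connection radii and proof of Corollary 1

For the rest of this appendix, Assumption 1 holds. In Sections C.2–C.4, multiply coordinates by $N=n^{1/d}$. Losses are always reported in the original units.

Let $\mathcal Z$ be a maximal 1-separated subset of $N\Omega$, whose elements we call *sites*. Every point of $N\Omega$ is within distance one of a site. Fix a constant $C_0\ge24$, to be chosen in Section C.3. For a power of two $L\ge8$, call a site $z$ *$L$-good* if

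- the sufficient event of Section B.4 holds, so that the observations in $B(z,L)$ are connected inside $B(z,24L)$;
- $B(z,L/4)$ contains an observation;
- $B(z,C_0L)$ contains at most $L^{d+1}$ observations.

This event depends only on $B(z,C_0L)$. For $L\le N^{1/4}$ and every $\beta$, it fails with probability at most $CL^{-\beta}$. Let $L(z)$ be the least such $L$ for which $z$ is good, and put $\eta=1/(8d+16)$. With probability $1-O(n^{-3})$, every site has $L(z)\le N^\eta$.

Write $x(z)$ for an observation nearest to $z$. If $\|z-z'\|\le3$, then $\|x(z')-z\|\le6+L(z)/4\le L(z)$. Consequently,
$$
x(z),\ x(z'),\text{ and all observations in }B(z,1)\text{ are connected inside }B(z,24L(z)).
\tag{8}
$$

We need a uniform count. For any deterministic family of polynomially many sets $S\subseteq\mathcal Z$, with probability $1-O(n^{-3})$,
$$
\#\{z\in S:L(z)=L\}\le C|S|L^{-2d-5}+CL^d|S|^{1/2}\log n
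\tag{9}
$$
for every set in the family and every dyadic $L\le N^\eta$. This is trivial for $L=8$. For larger $L$, each counted site fails to be $L/2$-good. Split the sites into $CL^d$ classes, within each of which these failure events are independent. By Hoeffding's inequality, the count in a class exceeds its mean by $|S|^{1/2}\log n$ with probability at most $e^{-2\log^2n}$. A union bound proves (9).

To prove Corollary 1, take as $S$ the sites within distance two of a segment joining two sites. For observations $x,y$, choose the endpoints within distance one of them. Then $|S|\le C(1+\|x-y\|)$ in the present units. By (8), $x$ and $y$ are connected through the local components at sites of $S$. The component at $z$ has a spanning tree of length at most $48L(z)^{d+2}$. By (9), the total length is at most
$$
C|S|+CN^{\eta(2d+2)}|S|^{1/2}\log n\le C|S|+o(N^{1/2}).
$$
Dividing by $N$ proves the corollary. $\square$

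For the next section, apply (9) to slabs. A slab of half-width $C_0L+1$ contains at most $CLN^{d-1}$ sites. A polynomial family of hyperplanes approximates, to accuracy one on $N\Omega$, every hyperplane meeting $N\Omega$. Multiply (9) by $L^{2d+3}$ and sum over dyadic $L\le N^\eta$. Since $\eta(3d+4)<1/2$, we obtain
$$
\sup_\Pi\sum_{z\in\mathcal Z}L(z)^{2d+3}\,\mathbf 1\{\operatorname{dist}(z,\Pi)\le C_0L(z)\}\le CN^{d-1},
\tag{10}
$$
where $\Pi$ ranges over those hyperplanes. This holds almost surely for all large $n$.

### C.3 The upper bound in Theorem 3

The population-optimal centre vectors form a compact set, and each has distinct centres in the interior of $\Omega$ (Raykov and Little, 2026). Choose a compact neighbourhood $\mathcal U$ of this set on which the centres remain interior and are at least $2a>0$ apart, in the original units. Almost surely, $\mathcal Q_n\to\mathcal Q_P$ uniformly on $\Omega^K$. Hence the means of partitions with SSE equal to $\mathrm{OPT}_{\rm unc}(K)+o(n)$ eventually belong to $\mathcal U$.

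We show that, simultaneously for all $c\in\mathcal U$,
$$
\mathrm{OPT}(T_s,K)\le n\mathcal Q_n(c)+CN^{d-2}.
\tag{11}
$$
Applying this to unrestricted optimal centres gives the upper bound in (2).

In the rescaled picture, let $V_k$ be the open Voronoi cell of $c_k$. Let $\delta(w)$ be the least signed distance from $w$ to the bisectors between $c_k$ and the other centres, taken positive on the side of $c_k$. This function is concave and 1-Lipschitz, and $\delta(c_k)\ge aN$. For $x\in\overline V_k\cap N\Omega$ and $w=(1-t)x+tc_k$ with $t\in[0,1]$,
$$
\delta(w)\ge(1-t)\delta(x)+taN\ge a'\big(\delta(x)+\|w-x\|\big),
\tag{12}
$$
where $a'=\min\{1,a/(4R)\}$. Set $C_0=30+25/a'$.

Choose a site $\zeta_k$ within distance one of $c_k$. Define the $k$th core to be the component of $T_s[X\cap V_k]$ containing $x(\zeta_k)$. It exists for large $n$ because $L(\zeta_k)\le N^\eta$. Extend these cores by a shortest-path forest, using Euclidean edge lengths.

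Consider an observation $x\in\overline V_k$ outside the $k$th core. Take points $x=w_0,\ldots,w_m=c_k$ along the segment, with steps at most one. Choose sites $z_j$ within distance one of $w_j$, with $z_m=\zeta_k$. Call $j$ *safe* if $B(z_j,24L(z_j))\subset V_k$. The index $m$ is safe. By (8), not every index is safe, since $x$ is outside the core.

Let $j$ be the last unsafe index. Then $x(z_{j+1})$ belongs to the core, and $\delta(w_j)\le25L(z_j)$. By (12),
$$
\delta(x)+\|w_j-x\|\le25L(z_j)/a'.
$$
Let $z$ maximize $L(\cdot)$ among $z_0,\ldots,z_j$, and charge $x$ to $z$. The last inequality and (8) give two conclusions:

- $z$ is within distance $C_0L(z)$ of a bisector;
- $x$ is joined to its core by a path inside $B(z,C_0L(z))$.

A simple path in this ball has length at most $2C_0L(z)^{d+2}$. If the forest assigns $x$ to core $l$, then $x$ is within this distance of $V_l$. In the original units, the function $w\mapsto\|w-c_l\|^2-\|w-c_k\|^2$ is $4R$-Lipschitz and nonpositive on $V_l$. The assignment therefore adds at most $CL(z)^{d+2}/N$ to the loss.

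At most $L(z)^{d+1}$ observations are charged to $z$. Summing (10) over the $\binom K2$ bisectors bounds the total added loss by $CN^{d-2}$. Replacing the centres by the block means can only reduce it. This proves (11). $\square$

### C.4 The lower bound in Theorem 3

*A local obstruction.* For a point $w$ and a unit vector $e$, put $\tau=1/100$ and $S=\{y:2\le\|y-w-e\|\le4\}$. Say that there is a *trap* at $(w,e)$ if

- the open ball of radius two about $w+e$ contains exactly one observation $x$, and $\|x-w-e/2\|\le\tau$;
- every ball of radius $\tau$ contained in $S$ holds at least $q+1$ observations.

This event depends only on $B(w+e,4)$. If that ball lies in $N\Omega$, its probability is bounded below by a positive constant, since the second condition follows from occupation of finitely many small cubes.

In a trap, every $H_q$-neighbour of $x$ is among the $q$ nearest neighbours of $x$. To see this, let $y\ne x$ be an observation. A ball of radius $\tau$ in $S$, chosen as close to $y$ as possible, contains $q$ other observations closer to $y$ than $x$ is. Thus $y$ does not select $x$. Further, if $y$ is not the nearest neighbour of $x$, we can go from $x$ to its nearest neighbour, then through $S$ by steps of at most $4\tau$, and then to $y$. Each step is shorter than $\|x-y\|$, so (T3) excludes the edge from $T$.

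The ball $B(w-(1+\tau)e,\tau)$ lies in $S$. Hence each neighbour $y$ of $x$ satisfies $\|y-w-e/2\|\le1.54$, as well as $\|y-w-e\|\ge2$. Subtracting the squared inequalities gives
$$
(y-w)\cdot e\le-0.87,\qquad\text{whereas}\qquad(x-w)\cdot e\ge0.49.
\tag{13}
$$

*Traps along every fitted boundary.* For each $c\in\mathcal U$, some interior point of $\Omega$ has exactly two nearest centres. Indeed, points with three nearest centres lie in finitely many affine subspaces of codimension at least two. A path from $c_1$ to $c_2$ in the interior of $\Omega$ can avoid them, and must leave the first cell.

By continuity and compactness, there is $b>0$ such that every $c\in\mathcal U$ admits a ball $B(w_0,2b)\subset\Omega$ with the following properties. Its centre lies on the bisector of two centres $c_k,c_l$. Throughout the ball, the squared distance to any other centre exceeds the minimum squared distance by at least $b$.

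Return to the rescaled units. Fix a hyperplane with unit normal $e$, and a disc of radius $bN$ in it whose 10-neighbourhood lies in $N\Omega$. Place order $N^{d-1}$ points on the disc, at least ten apart. Their trap events are independent. By a Chernoff bound, at least $cN^{d-1}$ occur, except with probability $e^{-cN^{d-1}}$.

Take a union bound over a polynomial family of discs, fine enough that signed distances to the hyperplanes are approximated within $1/10$ on $N\Omega$. Almost surely, for large $n$, every $c\in\mathcal U$ then has $cN^{d-1}$ disjoint traps inside its ball. By (13), in each of them $x$ and its neighbours lie on opposite sides of the bisector, at distance at least $1/4$ from it.

*The cost.* Take an optimal partition on $H_q$ or $T_s$, with means $c$ and labels $\ell(x)$. It is $H_q$-realizable in either case. The upper bound shows that $c\in\mathcal U$ eventually. Since $n\mathcal Q_n(c)\ge\mathrm{OPT}_{\rm unc}(K)$,
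$$
\Delta_n\ge\sum_{x\in X}\Big(\|x-c_{\ell(x)}\|^2-\min_k\|x-c_k\|^2\Big).
\tag{14}
$$
At most $K$ trapped observations are singleton blocks. Each of the others shares a block with one of its neighbours. One member of that pair is not assigned to its nearest centre, and contributes at least $c/N$ to (14). This gives at least $cN^{d-1}$ such observations and a gap of at least $cN^{d-2}$.

Conversely, (10) shows that at most $CN^{d-1}$ observations lie within rescaled distance one of a bisector. Any other observation not assigned to its nearest centre contributes at least $c/N$ to (14). The upper bound on $\Delta_n$ allows at most $CN^{d-1}$ of them. This completes the proof of Theorem 3. $\square$

### C.5 Proof of Theorem 4

We use the original coordinates. Fix a population optimum and the associated $k,l,t,D_1,D_2$. Define $r$ by $ntr^d=\lambda_c$.

Distinct components of a compact set are separated by a relatively open and closed subset. Thus $\{f\ge t\}$ is a disjoint union of compact sets $F_1\supset D_1$ and $F_2\supset D_2$. For small $\rho>0$, the collar
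$$
\{x\in\Omega:\rho\le\operatorname{dist}(x,F_1)\le2\rho\}
$$
separates them, and the maximum of $f$ on it is less than $t$. By (P1), almost surely no $G_r$-path crosses it for large $n$.

In each $D_i$, choose two small closed cubes of equal side, one in $V_k$ and one in $V_l$. Join them by a fixed finite chain of overlapping cubes inside $D_i$, as in Lemma 1. The minimum of $f$ on the chain exceeds $t$. Applying (P2) to a homogeneous subprocess gives a component $\mathcal G_i$ of $G_r$ with at least $cn$ observations in each of the two cubes. The collar makes $\mathcal G_1$ and $\mathcal G_2$ distinct. By (T2), they are disjoint subtrees of $T$.

The chosen cubes remain inside their cells for all centres near the given optimum. By compactness, finitely many such constructions cover all population optima. Almost surely, they all hold for large $n$.

Suppose that $\Delta_n(T)/n\to0$ along a subsequence. Along a further subsequence, the means of optimal $T$-realizable partitions converge to a population optimum. In the corresponding cubes, an observation not assigned to its nearest centre contributes a positive constant to (14). There are therefore only $o(n)$ such observations. It follows that both blocks $A_k,A_l$ meet both $\mathcal G_1$ and $\mathcal G_2$.

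Now $A_k$ and $A_l$ are disjoint subtrees. The unique shortest tree path between them is contained in every subtree that meets both. It would lie in both $\mathcal G_1$ and $\mathcal G_2$, a contradiction.

For the example, let $e_1,e_2$ be the first two coordinate vectors, and put $\mu=3\sigma e_2$ and $\Sigma=\operatorname{diag}(1,\sigma^2,\ldots,\sigma^2)$. Condition
$$
\tfrac12N(\mu,\Sigma)+\tfrac12N(-\mu,\Sigma)
$$
on $B(0,2)$. As $\sigma\to0$, this converges weakly to a standard normal on the first axis, conditioned on $[-2,2]$. That law has a log-concave density on the axis, so its optimal pair of centres is unique (Graf and Luschgy, 2000, Theorem 5.1). By symmetry, the pair is $\pm me_1$ for some $m>0$.

The risks converge uniformly on $B(0,2)^2$. Hence, for small $\sigma$, every optimal bisector strictly separates the endpoints of each segment
$$
\{\mu+ue_1:|u|\le1/2\},\qquad\{-\mu+ue_1:|u|\le1/2\}.
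$$
Up to a common normalizing factor, the density is at least $e^{-1/8}$ on these segments and at most $2e^{-9/2}$ on the hyperplane $\{x\cdot e_2=0\}$ between them. Choose $t$ between the corresponding values, and take thin open neighbourhoods of the segments as $D_1,D_2$. $\square$
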